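# The Bandwidth Cost of Controlling Gradients in Sinusoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Combette, Venaille and Pustelnik proposed an initialisation of sinusoidal networks with two aims: gradients that are stable across layers, and a Fourier spectrum that does not widen with depth. We determine how far these aims are compatible. Consider an infinitely wide network with $n$ hidden layers, random phases in the first layer, and independent weights with arbitrary gains and biases afterwards. Its root-mean-square frequency $\Omega_n$ and its layerwise gradient variances $G_\ell$ satisfy
$$\Omega_n^4\ge\Omega_1^4+\tfrac23\sum_{\ell=2}^nG_\ell^2 ,$$
and the constant $2/3$ is optimal. Stable gradients therefore force a bandwidth of order at least $n^{1/4}$, and an explicit schedule attains this rate. When each layer has a single gain, the bulk of the spectrum moves to this scale and the neural tangent kernel loses its correlation between distinct inputs. At every width $N\ge96$, with Gaussian or orthogonal weights, we prove a corresponding lower bound on the third input derivative, provided transverse gradients and activation slopes do not vanish. Finally, we construct structured weights of fixed width whose gradients and spectrum are controlled uniformly over all depths.

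## 1 Introduction

### 1.1 Context and Motivation

An implicit neural representation must interpolate a signal between its samples. Sinusoidal networks (SIREN; Sitzmann et al., 2020) suit this task because their first layer selects a range of frequencies. Each further layer creates harmonics, however, and frequencies beyond the sampling limit appear as noise in the reconstruction.

Combette et al. (2025) address this by choosing the weight and bias variances so that the mean-square gain of a layer Jacobian tends to one with depth. Among these choices they recommend the one with zero biases, for which they observe a spectrum that hardly depends on depth. A gain that tends to one does not keep a product of gains away from zero. In their scheme the gradient variance at layer $\ell$ decays like $1/\ell$.

Can a better initialisation remove this decay and keep the spectrum? One could vary the variances from layer to layer, change the bias distribution, or give each neuron its own scale. We show that at infinite width the decay can be slowed to almost $\ell^{-1/2}$ by such changes, and no further. Removing it altogether is possible with structured weight matrices.

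### 1.2 Related Work

**Frequency representation.** Yüce et al. (2022) and Novello et al. (2025) expand sinusoidal networks into harmonics. For wide random networks, the kernel is a composition of probability generating functions (Daniely et al., 2016; Liang and Tran-Bach, 2022), a description that we use. Di Lillo et al. (2024) classify the growth of spectral moments when the same kernel map is applied at every layer.

**Edge of chaos.** The criterion for gradient stability comes from Poole et al. (2016) and Schoenholz et al. (2017). Power laws at the zero-bias critical point are derived by Roberts et al. (2022). Two recent works are closest to ours.

Combette et al. (2026) study layer-independent variances. They show that the critical point supports a non-trivial limiting correlation, and that the Jacobian decays algebraically there. Singh and Singh (2026) work at infinite width near a geometrically attracting variance fixed point. They find that the variances of the second and third input derivatives grow like $n$ and $n^2$, which corresponds to a bandwidth of order $n^{1/2}$.

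We allow all layer-dependent choices. The optimal exponent is then $1/4$, and the exact condition for bounded bandwidth to be achievable is square summability of the gradient variances.

**Finite width.** Caesar (2026) computes a finite-width shift of the edge of chaos. Dick et al. (2026) give upper bounds on derivatives of sufficiently wide tanh networks. Our finite-width result is a lower bound and needs no relation between width and depth.

**Initialisation.** Pennington et al. (2017) and Martens et al. (2021) stabilise deep networks by weakening the nonlinearity as the depth grows. Our structured weights keep pre-activations of amplitude one. They adapt the ring model of Ben-Yishai et al. (1995), together with the proposal of Park et al. (2023) to carry gradients on quasi-periodic attractors. Quasi-periodicity by itself excludes only exponential growth or decay (Mikhaeil et al., 2021). For uniform bounds we use the Newton method of Arnold (1961) and Moser (1966). Alsakabi et al. (2026) also use Bessel functions for initialisation, to match a target spectrum with two sinusoidal layers.

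### 1.3 Contributions

- **A sharp inequality between gradients and bandwidth** at infinite width with a random-phase first layer. Zero-bias schemes match it up to a constant for every gradient profile (Theorem 3.1).
- **Pointwise bounds on the correlation and on the neural tangent kernel** in the same model, with one gain per layer (Theorems 3.2 and 4.1).
- **A finite-width lower bound** on third derivatives for Gaussian and orthogonal weights, with any first layer and any independent biases (Theorem 3.3).
- **A structured initialisation** of fixed width that controls gradients and spectrum at all depths (Theorem 3.4).

All results concern initialisation or the linearised dynamics around it. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Architecture

The network has $n$ hidden layers of width $N$:
$$h_0=x\in\mathbb R^d,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sin z_\ell,\qquad \Psi=W_{n+1}h_n .$$
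The readout $W_{n+1}$ is an independent row of i.i.d. $\mathcal N(0,1/N)$ entries. Functions and products of vectors act entrywise, and $c,C$ denote positive constants.

### 2.2 The infinite-width model

A neuron of the first layer is $h_1(x)=\sin(\omega\cdot x+\vartheta)$. The frequency $\omega$ has a symmetric density with bounded support, and $\vartheta$ is independent and uniform on $[0,2\pi]$. For $\ell\ge2$ a neuron is
$$h_\ell(x)=\sin z_\ell(x),\qquad z_\ell(x)=s_\ell Z_\ell(x)+b_\ell. \tag{1}$$
Here $Z_\ell$ is a centred Gaussian field with covariance $K_{\ell-1}(x-y)=\mathbb E[h_{\ell-1}(x)h_{\ell-1}(y)]$. The gain and bias $(s_\ell,b_\ell)$ are independent of $Z_\ell$ and may have any joint law with $0<\mathbb Es_\ell^2<\infty$. A choice of these laws is a *scheme*.

We take (1) as a definition. It is the usual wide limit when each row of $W_\ell$ is a gain times i.i.d. centred entries of variance $1/N$. Weights uniform on $[-c_w/\sqrt N,c_w/\sqrt N]$ have the deterministic gain $s_\ell=c_w/\sqrt3$.

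Appendix A.1 shows that $K_\ell=\kappa_\ell+v_\ell\rho_\ell$, where $\kappa_\ell\ge0$ is a constant, $0<v_\ell\le\frac12$, and $\rho_\ell$ is the Fourier transform of an absolutely continuous probability measure $\mu_\ell$. Thus $\mu_n$ is the normalised power spectrum of the non-constant part of $\Psi$. The *bandwidth* $\Omega_\ell$ and the *gradient variance* $G_\ell$ are
$$\Omega_\ell^2=\int|\xi|^2\,d\mu_\ell(\xi),\qquad G_\ell=\mathbb E|\nabla h_\ell(x)|^2=v_\ell\,\Omega_\ell^2 .$$
By stationarity, $Z_\ell(x)$ and $\nabla Z_\ell(x)$ are independent. Hence
$$G_\ell=\chi_\ell G_{\ell-1},\qquad \chi_\ell=\mathbb E[s_\ell^2\cos^2z_\ell].$$
The factor $\chi_\ell$ is $N$ times the variance of an entry of the layer Jacobian. The condition $\sigma_g=1$ of Combette et al. (2025) is $\chi_\ell\to1$.

**Remark 2.1.** Their recommended scheme also sets the first-layer biases to zero. Then $\Psi$ is odd, and the recursion $q\mapsto(1-e^{-2q})/2$ for the variance gives $n\,\mathbb E\Psi(x)^2\to1$ for each $x\ne0$. Consequently $n\,\mathbb E|\Psi(x)-\Psi(-x)|^2\to4$ however small $x\neq 0$ is. Random phases remove this jump of the normalised output at the origin.

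## 3 Weight initialisation

The gradient variance can be preserved exactly. Take zero biases after the first layer, start from $v_1=\frac12$, and set
$$t_\ell\,(1+e^{-2t_\ell})=2v_{\ell-1},\qquad s_\ell^2=1+\tanh t_\ell,\qquad v_\ell=\tfrac12(1-e^{-2t_\ell}). \tag{2}$$
Then $t_\ell$ is the pre-activation variance and $\chi_\ell=1$ at every layer. We first show that, among schemes with $\chi_\ell\equiv1$, this schedule has asymptotically the smallest bandwidth.

### 3.1 Gradient variance and bandwidth

**Theorem 3.1 (Fourth-power law).** *Consider the model of Section 2.2.*

*(i) Every scheme satisfies, for every $n$,*
$$\Omega_n^4\ \ge\ \Omega_1^4+\frac23\sum_{\ell=2}^nG_\ell^2 . \tag{3}$$

*(ii) Every positive sequence $(G_\ell)_{\ell\ge2}$ is realised by a scheme with deterministic gains and zero biases. This scheme satisfies*
$$\Omega_n^4\le\Omega_1^4+4\sum_{\ell=2}^nG_\ell^2 .$$
*If the sequence is bounded and not square summable, then $\Omega_n^4\sim\frac23\sum_{\ell=2}^nG_\ell^2$.*

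*In particular, a gradient profile is achievable with bounded bandwidth if and only if $\sum_\ell G_\ell^2<\infty$.*

**Remark 3.1.** Since $G_1=\Omega_1^2/2$, exact gradient preservation forces
$$\Omega_n\ge\Omega_1\Big(\frac{n+5}{6}\Big)^{1/4}.$$
Schedule (2) has $\Omega_n\sim\Omega_1(n/6)^{1/4}$, and therefore $t_\ell\sim v_\ell\sim\sqrt{3/(2\ell)}$. By comparison, a constant gain with a constant non-zero Gaussian bias variance gives $\Omega_n\ge c\sqrt n$ whenever $\inf_\ell G_\ell>0$ (Appendix A.2).

**Remark 3.2.** The choice $c_w=\sqrt3$ with zero biases after the first layer has $t_\ell\sim v_\ell\sim1/\ell$. Each layer multiplies $\Omega^2$ by $t_\ell\coth t_\ell=1+O(\ell^{-2})$, so the bandwidth is bounded and $G_\ell\asymp1/\ell$. By Theorem 3.1, bounded bandwidth is still achievable with $G_\ell=1/(\sqrt\ell\,\log\ell)$. It is impossible with $G_\ell\ge c/\sqrt\ell$.

### 3.2 Fourier spectrum and aliasing

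A large second moment could come from a small amount of energy at very high frequencies. With deterministic gains, the bulk of the spectrum moves. For $M\ge1$ and $0\le u\le1$, put
$$Y_M(u)=\frac{u}{\sqrt{u^2+M(1-u^2)}} .$$

**Theorem 3.2 (Loss of correlation).** *In the model of Section 2.2, let the gains be deterministic and the bias laws arbitrary. Put $M=\Omega_n^2/\Omega_1^2$. Then*
$$|\rho_n(r)|\le Y_M(|\rho_1(r)|)\qquad\text{for all } r\in\mathbb R^d. \tag{4}$$
*For $\Omega_1\le R\le\Omega_n$, with $C$ depending only on the first layer,*
$$\mu_n\{|\xi|\le R\}\le C\,\frac{R}{\Omega_n}\log\frac{2\Omega_n}{R}. \tag{5}$$
*Schedule (2) also satisfies $|\rho_n|\ge Y_{C_0M}(|\rho_1|)$ for an absolute constant $C_0$.*

Take $R\ge\Omega_1$ to be the Nyquist frequency of a fixed grid. If the $G_\ell$ are bounded below, then (3) and (5) leave a fraction $O(n^{-1/4}\log n)$ of the non-constant energy below $R$.

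### 3.3 Finite width

The obstruction persists in finite networks, where we detect it through derivatives. Fix an input $x$ and a direction, and let primes denote derivatives at $x$ in that direction. Let $Q_\ell$ be the orthogonal projection of $\mathbb R^N$ onto $h_\ell^\perp$. The transverse forward and backward gradients are
$$\mathsf F_\ell=\tfrac1N|Q_\ell h_\ell'|^2,\qquad \mathsf B_\ell=|Q_\ell\nabla_{h_\ell}\Psi|^2 .$$
Let $\mathsf C_\ell$ be the $\lceil N/2\rceil$-th largest of the numbers $\cos^2z_{\ell,i}$.

**Theorem 3.3 (Growth of the third derivative).** *Let $N\ge96$. For $2\le\ell\le n$, let $W_\ell$ be a constant $s_\ell>0$ times either a Haar orthogonal matrix or a matrix of i.i.d. $\mathcal N(0,1/N)$ entries. Let the pair $(W_1,b_1)$ and the vectors $b_2,\dots,b_n$ have arbitrary laws, and let all these objects be independent. Then, for an absolute constant $c>0$,*
$$\mathbb E|\Psi'''|^2\ \ge\ c\sum_{\ell=2}^n\mathbb E\big[(s_\ell^2\mathsf F_{\ell-1})^3\,\mathsf C_\ell\,\mathsf B_\ell\big]. \tag{6}$$

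Suppose that at each layer the three numbers $s_\ell^2\mathsf F_{\ell-1},\mathsf C_\ell,\mathsf B_\ell$ are all at least $\delta$ with probability at least $\delta$. Then $\mathbb E|\Psi'''|^2\ge c\delta^6(n-1)$. If also $\mathbb E|\Psi'|^2\le1/\delta$, then
$$\big(\mathbb E|\Psi'''|^2\big/\mathbb E|\Psi'|^2\big)^{1/4}\ge c_\delta\,(n-1)^{1/4}.$$
For a stationary field with spectrum in $\{|\xi|\le R\}$, the left side is at most $R$. The exponent $1/4$ thus reappears, with a constant independent of the width.

**Remark 3.3.** At infinite width, schedule (2) has $\mathbb E|\Psi'''|^2=O(n)$, so it attains this order of growth (Appendix A.2).

### 3.4 A structured initialisation

Theorem 3.3 relies on the rotation invariance of the weights. We now give up this invariance.

Split each layer into $N/m$ *rings* of $m$ neurons. Put $\varphi_j=\pi j/m$ for $0\le j<m$. Give ring $k$ an arbitrary frequency $\omega_k$ and phase $\vartheta_k$, and write $\theta_k=\omega_k\cdot x+\vartheta_k$. In the first layer, neuron $(k,j)$ is $\sin(\theta_k+\varphi_j)$.

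All later biases are zero, and $W_2=I$. For $3\le\ell\le n$, the matrix $W_\ell$ is block diagonal, with every block equal to
$$W_{jj'}=\frac{\cos(\varphi_j-\varphi_{j'}+\alpha)}{m\,J_1(1)}. \tag{7}$$
Here $J_1$ is the Bessel function. The block has operator norm $1/(2J_1(1))\approx1.14$. Let $\gamma=\pi(\sqrt5-1)$.

**Theorem 3.4 (Uniform control at all depths).** *There are absolute constants $m_0,c,C$ such that, for each $m\ge m_0$, some angle $\alpha$ with $|\alpha-\gamma|\le Ce^{-m}$ has the following properties. They hold for every number of rings, every choice of frequencies and phases, and every depth $n$.*

*(a) **Spectrum.** For $2\le\ell\le n$, neuron $(k,j)$ equals $H_{\ell,j}(\theta_k)$, where $H_{\ell,j}$ is $2\pi$-periodic and holomorphic, and*
$$\sup_{|\operatorname{Im}\theta|\le1}\big|H_{\ell,j}(\theta)-\sin\big(\sin(\theta+\varphi_j+(\ell-2)\gamma)\big)\big|\le Ce^{-m}. \tag{8}$$
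*In particular, its $q$-th Fourier coefficient has modulus at most $Ce^{-|q|}$.*

*(b) **Input gradients.** At every $x$ and for $2\le\ell\le n$,*
$$\|\nabla_xh_\ell\|_F^2=\Big(\frac{1+J_1(2)}4+O(e^{-m})\Big)\,m\sum_k|\omega_k|^2 ,$$
*with an absolute implied constant.*

*(c) **Jacobians.** At every $x$ and for $1\le\ell<\ell'\le n$, each diagonal block of $\partial h_{\ell'}/\partial h_\ell$ has operator norm in $[c,C]$.*

*(d) **Parameter gradients.** At every $x$ and for $2\le\ell\le n$, the expectation over the readout satisfies $c/m\le N^{-1}\mathbb E\|\nabla_{W_\ell}\Psi\|_F^2\le C$.*

The error in (8) does not accumulate with depth. Each layer distorts the phase slightly, because a ring has finitely many neurons. The rotation by $\alpha$ spreads these distortions around the circle so that they cancel. A single ring size therefore serves all depths.

## 4 Scaling of the neural tangent kernel with depth

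Return to the model of Section 2.2 with deterministic gains. Keep $W_1$ fixed during training, and give the other weights and the biases arbitrary learning rates $\eta_\ell,\eta'_\ell\ge0$, with $\eta_{n+1}>0$. The neural tangent kernel (Jacot et al., 2018) is $\Theta=\Theta_{n+1}$, where
$$\Theta_1=\eta_1',\qquad \Theta_{\ell+1}=\eta_{\ell+1}K_\ell+\eta'_{\ell+1}+s_{\ell+1}^2\dot K_\ell\,\Theta_\ell. \tag{9}$$
Here $s_{n+1}=1$ and $\dot K_\ell(x-y)=\mathbb E[\cos z_\ell(x)\cos z_\ell(y)]$.

**Theorem 4.1 (Degeneration of the tangent kernel).** *In this setting, $\Theta=\lambda_0+\lambda_1\tau$ with constants $\lambda_0\ge0$ and $\lambda_1>0$, where $\tau(0)=1$ and*
$$|\tau(r)|\le Y_M(|\rho_1(r)|)^{1/2},\qquad M=\Omega_n^2/\Omega_1^2 .$$
*Fix the first layer and a finite training set with distinct inputs. Along any sequence of schemes and learning rates with $\sum_{\ell\le n}G_\ell^2\to\infty$, the kernel interpolant $\hat y$ satisfies $\hat y(x)-\hat y(x')\to0$ for any two points $x,x'$ outside the training set.*

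In this model, stable gradients make the deep interpolant flat between the samples. No tuning of layerwise learning rates prevents it.

## 5 Discussion, conclusion, perspectives

In the infinite-width model, each layer adds at least $\frac23G_\ell^2$ to the fourth power of the bandwidth. The zero-bias critical scheme keeps its spectrum because its gradient variances are square summable. That decay can be slowed from $1/\ell$ to almost $\ell^{-1/2}$, and removing it costs a factor of order $n^{1/4}$ in bandwidth. The ring weights show that the sine activation itself imposes no such cost.

Our bounds concern gradients at all intermediate layers. Rescaling the readout can normalise $\nabla_x\Psi$ alone, and it changes neither the $G_\ell$ nor $\Omega_n$.

Several questions remain. At finite width we bound a derivative variance, and we do not know whether the analogue of (5) holds. Theorem 3.3 also does not cover uniformly distributed entries. The ring blocks have rank two, so they do not provide dynamical isometry. We have not tested how they train.

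## A Mathematical Appendix

### A.1 The kernel recursion

We have $K_1=\frac12\rho_1$, where $\mu_1$ is the law of $\omega$. Suppose that $K_{\ell-1}=\kappa_{\ell-1}+v_{\ell-1}\rho_{\ell-1}$. Split $Z_\ell$ into a constant $\sqrt{\kappa_{\ell-1}}\,\zeta$, with $\zeta$ standard Gaussian, and an independent field of covariance $v_{\ell-1}\rho_{\ell-1}$. Set
$$t=t_\ell=s_\ell^2v_{\ell-1},\qquad\beta=b_\ell+s_\ell\sqrt{\kappa_{\ell-1}}\,\zeta .$$
The product formula for sines and the Gaussian characteristic function give $K_\ell=A_\ell(\rho_{\ell-1})$, where
$$A_\ell(u)=\mathbb E\big[e^{-t}\big(\cos^2\!\beta\,\sinh(tu)+\sin^2\!\beta\,\cosh(tu)\big)\big]. \tag{10}$$
Put $\kappa_\ell=A_\ell(0)$, $v_\ell=A_\ell(1)-A_\ell(0)$ and $f_\ell=(A_\ell-\kappa_\ell)/v_\ell$. Then $f_\ell(u)=\sum_{k\ge1}p_ku^k$ is a probability generating function, and
$$\rho_\ell=f_\ell(\rho_{\ell-1}),\qquad\mu_\ell=\sum_{k\ge1}p_k\,\mu_{\ell-1}^{*k},\qquad\Omega_\ell^2=f_\ell'(1)\,\Omega_{\ell-1}^2 . \tag{11}$$
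The last identity uses the symmetry of $\mu_{\ell-1}$.

The odd and even parts of (10) contribute to $v_\ell$ through
$$v_{\rm o}(t)=\tfrac12(1-e^{-2t}),\qquad v_{\rm e}(t)=\tfrac12(1-e^{-t})^2 .$$
Thus $v_\ell=\mathbb E[\cos^2\!\beta\,v_{\rm o}+\sin^2\!\beta\,v_{\rm e}]\in(0,\frac12]$. Likewise $A_\ell'(1)=\mathbb E[\cos^2\!\beta\,m_{\rm o}+\sin^2\!\beta\,m_{\rm e}]$, with
$$m_{\rm o}(t)=\tfrac t2(1+e^{-2t}),\qquad m_{\rm e}(t)=\tfrac t2(1-e^{-2t}).$$

### A.2 Proof of Theorem 3.1 and of Remarks 3.1 and 3.3

**Lower bound.** Let $\psi(v)=v(1-\frac23v^2)^{-1/2}$ on $[0,\frac12]$. Its Taylor coefficients are non-negative, so it is convex.

The non-constant even part of (10) contains only powers $k\ge2$. Hence $m_{\rm e}\ge2v_{\rm e}\ge\psi(v_{\rm e})$.

For the odd part, write $v=v_{\rm o}$ and eliminate $t$:
$$m_{\rm o}=-\frac{1-v}{2}\log(1-2v)=v+\sum_{k\ge3}\frac{2^{k-2}(k-2)}{k(k-1)}v^k\ \ge\ v+\frac{v^3}3+\frac{2v^4}3 .$$
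For $0\le y\le\frac16$ we have $(1-y)^{-1/2}\le1+y/2+y^2$. Therefore $\psi(v)\le v+v^3/3+4v^5/9\le m_{\rm o}$.

Jensen's inequality now gives $A_\ell'(1)\ge\psi(v_\ell)$, that is, $f_\ell'(1)^{-2}\le1-\frac23v_\ell^2$. By (11),
$$\Omega_{\ell-1}^4\le\Omega_\ell^4\big(1-\tfrac23v_\ell^2\big)=\Omega_\ell^4-\tfrac23G_\ell^2 .$$
Summing over $\ell$ proves (i).

**Upper bound.** With zero biases and deterministic gains, $\kappa_\ell=0$ and
$$f_\ell(u)=\frac{\sinh(t_\ell u)}{\sinh t_\ell},\qquad f_\ell'(1)=t_\ell\coth t_\ell,\qquad G_\ell=m_{\rm o}(t_\ell)\,\Omega_{\ell-1}^2 .$$
The function $m_{\rm o}$ is an increasing bijection of $(0,\infty)$. Any positive $G_\ell$ is therefore obtained by choosing $t_\ell$, and hence $s_\ell$. Moreover,
$$\frac{\Omega_\ell^4-\Omega_{\ell-1}^4}{G_\ell^2}=\frac{t_\ell^2\coth^2t_\ell-1}{m_{\rm o}(t_\ell)^2}. \tag{12}$$
The numerator equals $t^2+t^2/\sinh^2t-1\le t^2$, and $m_{\rm o}(t)\ge t/2$. So (12) is at most $4$.

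The ratio tends to $2/3$ as $t_\ell\to0$. If $(G_\ell)$ is bounded and not square summable, then $\Omega_\ell\to\infty$ by (i), so $m_{\rm o}(t_\ell)=G_\ell/\Omega_{\ell-1}^2\to0$. Summing (12) with weights $G_\ell^2$ completes (ii). ∎

**Constant Gaussian biases.** Let $s_\ell=s$ and $b_\ell\sim\mathcal N(0,c_b^2)$ with $c_b>0$. Then $t\le s^2/2$, $v_\ell\le t$, and $\mathbb E\sin^2\beta\ge(1-e^{-2c_b^2})/2$. Hence
$$f'_\ell(1)-1\ge p_2=\frac{e^{-t}t^2\,\mathbb E\sin^2\beta}{2v_\ell}\ge c\,v_{\ell-1}.$$
This gives $\Omega_\ell^2-\Omega_{\ell-1}^2\ge c\,G_{\ell-1}$, and the last claim of Remark 3.1 follows.

**The third derivative under schedule (2).** Let $M_\ell,D_\ell,E_\ell$ be the first three derivatives of $f_\ell\circ\dots\circ f_2$ at $1$. Write $t=t_\ell\le1$ and $a=t\coth t$. The chain rule gives
$$M_\ell=aM_{\ell-1},\qquad D_\ell=aD_{\ell-1}+t^2M_{\ell-1}^2,$$
$$E_\ell=aE_{\ell-1}+3t^2M_{\ell-1}D_{\ell-1}+at^2M_{\ell-1}^3 .$$
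Since $t^2\le C(a-1)$, the increments of $D_\ell/M_\ell$ are at most $C(M_\ell-M_{\ell-1})$. Thus $D_\ell\le CM_\ell^2$. The increments of $E_\ell/M_\ell$ are then at most $C(M_\ell^2-M_{\ell-1}^2)$, so $E_\ell\le CM_\ell^3$.

By (11), $\mu_n$ is the law of a sum of $k$ independent copies of $\omega$, where the random integer $k$ has $\mathbb Ek^3\le CM_n^3$. The copies are bounded and centred, so $\int|\xi|^6d\mu_n\le CM_n^3$. Since $v_n=1/(2M_n)$, we obtain $\mathbb E|\Psi'''|^2\le CM_n^2=O(n)$.

### A.3 Proof of Theorem 3.2

We compare $f_\ell$ with the family $Y_M$, which is closed under composition. This is in the spirit of the fractional-linear bounds of Agresti (1974).

Since $t$ is deterministic, $f_\ell(u)=H(tu)/H(t)$, where $H(y)=a\sinh y+b(\cosh y-1)$ with $a,b\ge0$ and $a+b=1$. Expanding gives
$$3yH'^2-yHH''-3HH'=a^2T_1+ab\,T_2+b^2T_3,$$
where
$$T_1=y(2+\cosh2y)-\tfrac32\sinh2y=\sum_{k\ge1}\frac{(2k-2)4^k}{(2k+1)!}\,y^{2k+1},$$
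$$T_2=2y\sinh2y+y\sinh y-3\cosh2y+3\cosh y=\sum_{k\ge1}\frac{(2k-3)4^k+2k+3}{(2k)!}\,y^{2k},$$
$$T_3=(\cosh y-1)(2y\cosh y+3y-3\sinh y).$$
All three have non-negative Taylor coefficients. Hence $y^3H'/H^3$ is non-increasing on $(0,\infty)$.

For $w\ge1$ let $g(w)=f_\ell(w^{-1/2})^{-2}$. With $u=w^{-1/2}$ we have $g'(w)=u^3f_\ell'(u)/f_\ell(u)^3$, so $g$ is convex. Its tangent at $w=1$ gives
$$f_\ell(u)^{-2}-1\ge f_\ell'(1)\,(u^{-2}-1),\qquad0<u\le1 .$$
Composing these inequalities and using (11) yields
$$f_n\circ\dots\circ f_2(u)\le Y_M(u),\qquad 0\le u\le 1. \tag{13}$$
Since $|f_\ell(u)|\le f_\ell(|u|)$, this proves (4).

**Spectral bound.** The measure $\mu_1$ has a density, so its covariance is non-degenerate, $|\rho_1(r)|<1$ for $r\ne0$, and $\rho_1$ vanishes at infinity. Thus $1-\rho_1(r)^2\ge c\min(1,\Omega_1^2|r|^2)$.

Let $\zeta$ be standard Gaussian in $\mathbb R^d$. By (4) and $R\ge\Omega_1$,
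$$\mu_n\{|\xi|\le R\}\le\sqrt e\int e^{-|\xi|^2/2R^2}d\mu_n=\sqrt e\;\mathbb E\rho_n(\zeta/R)\le\sqrt e\;\mathbb E\min\Big(1,\frac{CR/\Omega_n}{\min(1,|\zeta_1|)}\Big).$$
Integrating over $\zeta_1$ gives (5).

**Reverse bound.** With zero biases, convexity gives $g'\le g'(\infty)=\sinh^2t/t^2$. For $t\le1$ this is at most $(1+Ct^4)\,t\coth t$. Schedule (2) has $\sum t_\ell^4<\infty$ by Remark 3.1. Composing gives $\rho_n^{-2}-1\le C_0M(\rho_1^{-2}-1)$ wherever $\rho_1\ne0$, which is the last claim. ∎

### A.4 Proof of Theorem 3.3

We need to know that the cubes of independent Gaussians cannot be fitted by a few quadratic features. The proof is a sample compression argument (Littlestone and Warmuth, 1986).

**Lemma A.1.** *There is an absolute $\delta_0>0$ with the following property. Let $k\ge4D$, let $g_1,\dots,g_k$ be independent standard Gaussians, and let $\phi_i:\mathbb R\to\mathbb R^D$ be fixed polynomial maps of degree at most two. With probability at least $\frac12$, every $\lambda\in\mathbb R^D$ satisfies fewer than $k/2$ of the constraints*
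$$|g_i^3-\lambda\cdot\phi_i(g_i)|\le\delta_0 .$$

*Proof.* A monic cubic has modulus at most $\delta_0$ only within distance $\delta_0^{1/3}$ of a root. The Gaussian measure of this set is at most $3\delta_0^{1/3}$. Choose $\delta_0$ so that this bound equals $6^{-4}$.

Suppose that the constraints in a set $I$ with $|I|\ge k/2$ are feasible, and let $\lambda_I$ be the feasible point of least norm. The optimality conditions and Carathéodory's theorem for cones give $\lambda_I=\lambda_{I_0}$ for some $I_0\subset I$ with $|I_0|\le D$. So $\lambda_{I_0}$ satisfies all constraints in a set $I_1$ that is disjoint from $I_0$ and has at least $k/4$ elements.

For a fixed pair $(I_0,I_1)$, the point $\lambda_{I_0}$ is independent of $(g_i)_{i\in I_1}$. The event then has probability at most $6^{-k}$. There are at most $3^k$ pairs. ∎

**Step 1: a symmetry.** Let $\mathcal F_\ell$ be generated by the parameters of the first $\ell$ layers. Let $P_\ell$ be the orthogonal projection onto $\operatorname{span}(h_\ell,h_\ell',h_\ell'')$. For signs $\epsilon_1,\dots,\epsilon_n$, put
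$$R_\ell=P_\ell+\epsilon_\ell(I-P_\ell),$$
and replace each $W_{\ell+1}$ by $W_{\ell+1}R_\ell$, including the readout.

The matrix $R_\ell$ is orthogonal and $\mathcal F_\ell$-measurable. The matrix $W_{\ell+1}$ is independent of $\mathcal F_\ell$, and its law is invariant under right multiplication by orthogonal matrices. By induction on $\ell$, the modified parameters have the same joint law as the original ones.

The vectors $h_\ell,h_\ell',h_\ell''$ at $x$ are unchanged. The third derivatives $y_\ell$ of the modified layers satisfy $y_1=h_1'''$ and
$$y_\ell=\mathbf J_\ell R_{\ell-1}y_{\ell-1}+S_\ell,$$
where
$$\mathbf J_\ell=\operatorname{diag}(\cos z_\ell)W_\ell,\qquad S_\ell=-(\cos z_\ell)(z_\ell')^3-3(\sin z_\ell)z_\ell'z_\ell'' .$$

**Step 2: orthogonality between layers.** Take the signs independent and uniform. Put
$$p_\ell^\top=W_{n+1}R_n\mathbf J_n\cdots R_{\ell+1}\mathbf J_{\ell+1},\qquad p_n^\top=W_{n+1}.$$
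For each $\ell$, the third derivative of the modified output is
$$p_\ell\cdot R_\ell y_\ell+\sum_{k>\ell}p_k\cdot R_kS_k .$$
The vector $y_\ell$ involves only signs of index below $\ell$. The vector $p_\ell$ and the last sum involve only signs of index above $\ell$.

Expand this expression as a multilinear polynomial in the signs. For $\ell\ge2$, the monomials whose smallest index is $\ell$ add up to $\epsilon_\ell\,p_\ell\cdot u_\ell$, where
$$u_\ell=(I-P_\ell)\bar y_\ell,\qquad\bar y_\ell=\mathbb E_\epsilon y_\ell=S_\ell+\mathbf J_\ell P_{\ell-1}\bar y_{\ell-1}.$$
Distinct monomials are orthogonal. Therefore
$$\mathbb E|\Psi'''|^2\ge\sum_{\ell=2}^n\mathbb E(p_\ell\cdot u_\ell)^2 .$$

The vector $u_\ell$ is $\mathcal F_\ell$-measurable and orthogonal to $h_\ell$. Step 1, applied with $\epsilon_1=\dots=\epsilon_\ell=1$, shows that $p_\ell$ and $\nabla_{h_\ell}\Psi$ have the same law given $\mathcal F_\ell$. This law depends only on $h_\ell$ and is invariant under the orthogonal maps that fix $h_\ell$. Writing $\Lambda_\ell(h_\ell)=\mathbb E[\mathsf B_\ell\mid\mathcal F_\ell]$, we obtain
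$$\mathbb E|\Psi'''|^2\ge\frac1N\sum_{\ell=2}^n\mathbb E\big[|u_\ell|^2\Lambda_\ell(h_\ell)\big]. \tag{14}$$

**Step 3: the contribution of one layer.** Choose $\mathcal F_{\ell-1}$-measurable orthonormal vectors $e_1,e_2,e_3$ such that
$$h_{\ell-1}\in\mathbb Re_1,\qquad Q_{\ell-1}h'_{\ell-1}=\sqrt{N\mathsf F_{\ell-1}}\,e_2,\qquad h''_{\ell-1}\in\operatorname{span}(e_1,e_2,e_3).$$
Let $w=W_\ell e_1$. Generate $W_\ell e_2$ and $W_\ell e_3$ from independent standard Gaussian vectors $g,\tilde g$. In the Gaussian case this is done by scaling, and in the orthogonal case by applying Gram–Schmidt to $(w,g,\tilde g)$ and multiplying by $s_\ell$.

In both cases $W_\ell$ maps $\operatorname{span}(e_1,e_2,e_3)$ into $\operatorname{span}(w,g,\tilde g)$, and $z_\ell'\in ag+\mathbb Rw$ for a random scalar $a$. On the event $|g|^2\le4N$, which has probability at least $\frac34$, we have $a^2\ge s_\ell^2\mathsf F_{\ell-1}/4$.

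Condition on $\mathcal F_{\ell-1},b_\ell,w,\tilde g$. This fixes $z=z_\ell$, $\mathsf C_\ell$ and $\Lambda_\ell(h_\ell)$, and $g$ remains standard Gaussian. Let $V$ be the span of the twelve vectors
$$\sin z;\qquad(\cos z)\{w,\ g,\ \tilde g,\ w^3,\ w^2g,\ wg^2\};\qquad(\sin z)\{w^2,\ wg,\ g^2,\ w\tilde g,\ g\tilde g\}.$$
It contains $h_\ell,h'_\ell,h''_\ell$, the range of $\mathbf J_\ell P_{\ell-1}$, and $S_\ell+a^3(\cos z)g^3$. Hence
$$|u_\ell|\ge|a|^3\operatorname{dist}\big((\cos z)g^3,\,V\big).$$

We may assume that $\mathsf C_\ell>0$. Keep the $k=\lceil N/2\rceil\ge48$ coordinates with the largest $|\cos z_i|$, and divide each by $\cos z_i$. The $i$-th coordinate of each spanning vector has degree at most two in $g_i$. Lemma A.1 with $D=12$ shows that, with probability at least $\frac12$, the squared distance is at least $N\delta_0^2\mathsf C_\ell/4$.

This event and $|g|^2\le4N$ hold together with probability at least $\frac14$. The conditional expectation of $|u_\ell|^2$ is therefore at least
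$$2^{-10}\delta_0^2\,N\,(s_\ell^2\mathsf F_{\ell-1})^3\,\mathsf C_\ell .$$
Substituting in (14) proves (6). ∎

### A.5 Proof of Theorem 3.4

The rings do not interact, so we study one. Put $\varepsilon=e^{-m}$. All constants below are absolute, and $m$ is large.

**Step 1: reduction to a map of the plane.** Let $E(\theta)=(\sin(\theta+\varphi_j))_j$. The vectors $rE(\theta)$ form a plane in $\mathbb R^m$, on which $(r,\theta)$ are polar coordinates up to the scale $\sqrt{m/2}$. This plane is the range of the block $W$ in (7).

The addition formula for the cosine gives
$$\big(W\sin(rE(\theta))\big)_j=X\sin(\theta+\alpha+\varphi_j)+Y\cos(\theta+\alpha+\varphi_j),$$
where
$$\begin{pmatrix}X\\Y\end{pmatrix}=\frac1{mJ_1(1)}\sum_{j'}\begin{pmatrix}\sin(\theta+\varphi_{j'})\\\cos(\theta+\varphi_{j'})\end{pmatrix}\sin\big(r\sin(\theta+\varphi_{j'})\big).$$
These are equispaced averages of entire $\pi$-periodic functions. They retain only the Fourier modes of order divisible by $2m$. By Bessel's integral,
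$$X=J_1(r)/J_1(1)+O(\varepsilon),\qquad Y=O(\varepsilon),$$
uniformly for complex $|r-1|\le1$ and $|\operatorname{Im}\theta|\le5$.

Write $r=1+p$. The map from one pre-activation to the next is
$$T(p,\theta)=\big(P(p,\theta),\ \theta+\alpha+S(p,\theta)\big),$$
with $P=\sqrt{X^2+Y^2}-1$ and $S=\arctan(Y/X)$. Neither $P$ nor $S$ depends on $\alpha$.

We have $J_1'(1)/J_1(1)=J_0(1)/J_1(1)-1\in(0.73,0.74)$. By Cauchy's estimates there is an absolute $r_0>0$ such that, for $|p|\le r_0$ and $|\operatorname{Im}\theta|\le4$, both functions are holomorphic with bounded second derivatives, and
$$|P_p|\le\tfrac45,\qquad|P(0,\theta)|+|P_\theta|+|S|+|S_p|+|S_\theta|\le C\varepsilon . \tag{15}$$

**Step 2: an invariant circle.** We construct a real $\alpha$ and real-analytic $2\pi$-periodic functions $u,w$ on $|\operatorname{Im}t|<2$ such that
$$T\big(u(t),\,t+w(t)\big)=\big(u(t+\gamma),\ t+\gamma+w(t+\gamma)\big), \tag{16}$$
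with $u,u',w,w'$ and $\alpha-\gamma$ all $O(\varepsilon)$.

Let $\|\cdot\|_\sigma$ be the supremum norm on bounded holomorphic periodic functions on $|\operatorname{Im}t|<\sigma$ that are real on $\mathbb R$, where $2\le\sigma\le3$. Write $u_+=u(\cdot+\gamma)$ and $\Delta u=u_+-u$.

For $\|w\|_\sigma<\frac12$, the radial equation $u_+=P(u,\mathrm{id}+w)$ is a contraction on the ball $\|u\|_\sigma\le r_0$, by (15). Its solution $u=U(w)$ has norm $O(\varepsilon)$. The linearisation in $u$ has an inverse of norm at most $5$. The implicit function theorem therefore bounds the first two derivatives of $U$, uniformly in $\sigma$. By uniqueness, $U$ commutes with restriction to a smaller strip.

Assume that $\|w\|_\sigma,\|w'\|_\sigma\le\frac18$. Differentiating the radial equation gives
$$u'_+=P_pu'+P_\theta(1+w'). \tag{17}$$
Taking suprema on smaller strips and passing to the limit yields $\|u'\|_\sigma\le C\varepsilon$.

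It remains to find a zero of
$$\mathcal E(w,\alpha)=\Delta w+\gamma-\alpha-S\big(U(w),\mathrm{id}+w\big).$$
Let $e=\mathcal E(w,\alpha)$, and consider a variation $\dot w=(1+w')\xi$ together with a real $\dot\alpha$. Write the resulting variation of $u$ as $u'\xi+\eta$. By (17),
$$\eta_+=P_p\,\eta-u'_+\Delta\xi .$$
Thus $\eta=\mathcal L\Delta\xi$ for a linear operator $\mathcal L$ of norm $O(\varepsilon)$. Since $e'=\Delta w'-S_pu'-S_\theta(1+w')$, we obtain
$$D\mathcal E[\dot w,\dot\alpha]=e'\xi+\mathcal M\Delta\xi-\dot\alpha,\qquad\mathcal M=(1+w'_+)-S_p\mathcal L .$$
Here $\|\mathcal M-I\|\le\frac14$, so the mean of $\mathcal M^{-1}1$ is at least $\frac23$.

Choose $\dot\alpha$ so that $\mathcal M^{-1}(\dot\alpha-e)$ has mean zero. Then $|\dot\alpha|\le C\|e\|_\sigma$. Solve
$$\Delta\xi=\mathcal M^{-1}(\dot\alpha-e)$$
by Fourier series, with $\xi$ of mean zero. The number $\gamma/2\pi$ is a quadratic irrational, so $|\exp(ik\gamma)-1|\ge c/|k|$ for $k\ne0$. For $0<\delta\le\frac14$ this gives
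$$\|\xi\|_{\sigma-\delta}+\|\dot w\|_{\sigma-\delta}\le C\delta^{-2}\|e\|_\sigma,\qquad\|\dot w'\|_{\sigma-2\delta}\le C\delta^{-3}\|e\|_\sigma .$$
By construction $D\mathcal E[\dot w,\dot\alpha]=e'\xi-e$. Taylor's formula and Cauchy's estimate for $e'$ yield
$$\|\mathcal E(w+\dot w,\alpha+\dot\alpha)\|_{\sigma-2\delta}\le C\delta^{-4}\|e\|_\sigma^2 .$$

Start from $w=0$, $\alpha=\gamma$, $\sigma=3$, and use $\delta_k=2^{-k-2}$ at step $k\ge0$. The strip widths decrease to $2$. The error norms satisfy $e_0\le C\varepsilon$ and $e_{k+1}\le C_116^ke_k^2$. Hence $x_k=C_116^{k+1}e_k$ satisfies $x_{k+1}\le x_k^2$.

For small $\varepsilon$ we have $x_k\le2^{-k}x_0$, so the corrections to $w,w',\alpha$ sum to at most $C\sum_k8^ke_k=O(\varepsilon)$. The bounds $\|w\|,\|w'\|\le\frac18$ therefore persist, and the iteration converges to a solution of (16).

**Step 3: nearby orbits.** Let $|p|\le r_0/4$ and $|\operatorname{Im}\theta|\le1$. Since $w,w'=O(\varepsilon)$, the map $\mathrm{id}+w$ has a $2$-Lipschitz inverse defined on $|\operatorname{Im}\theta|\le\frac74$. Write $\theta=t+w(t)$ and $p=u(t)+q$.

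As long as $|q|\le r_0/2$ and $|\operatorname{Im}t|\le\frac32$, (15) and (16) show that $T$ sends $(q,t)$ to $(\hat q,\hat t)$ with
$$|\hat t-t-\gamma|\le C\varepsilon|q|,\qquad|\hat q|\le\big(\tfrac45+C\varepsilon^2\big)|q|\le\tfrac9{10}|q| .$$
The phase errors are bounded by a geometric series with sum $O(\varepsilon)$, so the orbit never leaves this region. Consequently
$$\big|T^k(p,\theta)-(0,\theta+k\gamma)\big|\le C(|p|+\varepsilon)\qquad\text{for all }k\ge0 . \tag{18}$$
Cauchy's estimates then give $\|DT^k\|\le C$ for all $k$, at every real point with $|p|\le r_0/8$.

**Step 4: conclusion.** Since $z_2=E(\theta)$, the coordinates of $z_\ell$ are $T^{\ell-2}(0,\theta)$. So (18) gives (8), and shifting the contour gives the bound on Fourier coefficients. This proves (a).

Differentiate (8) on the real line, square, and average over $j$ as in Step 1:
$$\frac1m\sum_jH_{\ell,j}'(\theta)^2=\frac1\pi\int_0^\pi\cos^2\!\phi\,\cos^2(\sin\phi)\,d\phi+O(\varepsilon)=\frac{1+J_1(2)}4+O(\varepsilon).$$
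This proves (b).

For $\ell\ge2$, a block of $\partial h_{\ell'}/\partial h_\ell$ is the composition of $W$, the derivative $DT^{\ell'-\ell-1}$ read through polar coordinates, and $\operatorname{diag}(\cos z_{\ell'})$. Its norm is therefore at most $C$. For $\ell=1$ there is one more factor $\operatorname{diag}(\cos z_2)$, of norm at most one. Each block maps $\partial_\theta h_\ell$ to $\partial_\theta h_{\ell'}$, and both vectors have norm of order $\sqrt m$. This gives the lower bound in (c).

Finally, $\nabla_{W_\ell}\Psi=\big((\cos z_\ell)\nabla_{h_\ell}\Psi\big)h_{\ell-1}^\top$. For $\ell\ge2$, every entry of $\cos z_\ell$ is at least $\cos(1+C\varepsilon)\ge\frac12$. Also $|h_1|^2=N/2$, and (8) gives $|h_{\ell-1}|^2\asymp N$ for $\ell\ge3$. By (c),
$$\mathbb E|\nabla_{h_\ell}\Psi|^2=\tfrac1N\|\partial h_n/\partial h_\ell\|_F^2\in[c/m,\,C].$$
This proves (d). ∎
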